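# Undesired Equilibria in Control Synthesis by Differential Complementarity: Exact Count and Destabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Koga, Gavrea, and Atanasov combined a control Lyapunov function (CLF) and a control barrier function (CBF) in a differential complementarity problem (DCP). They showed that the resulting controller is locally Lipschitz and that its undesired equilibria can be confined to a small part of the safe set boundary. This paper determines what the controller family can achieve with a strict CLF, one strict CBF, and unconstrained inputs. Under compactness, constant input rank at least two, and a transversality condition, we characterize all attainable sets of undesired equilibria, for fully actuated and underactuated systems alike. This gives their exact minimum number and a necessary and sufficient condition for removing all of them. Without those conditions, we prove that input rank at least three suffices to make every undesired equilibrium unstable, with a joint region of attraction of measure zero. The required change of the controller is arbitrarily small, and rank two does not suffice. The results concern equilibria and do not exclude limit cycles.

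## I. Introduction

Safety-critical controllers commonly enforce a CBF condition at all times and give up the decrease of a CLF when the two conflict [2]. The closed loop may then come to rest away from the goal. Some of these undesired equilibria result from design choices, while others are forced by the system and the safe set. A designer needs to know which can be removed and whether the rest can be made unstable.

Reis et al. [3] showed that CLF-CBF quadratic programs (QPs) create asymptotically stable undesired equilibria. The designs in [4], [5] remove those in the interior of the safe set. Yi et al. [1] introduced the CLF-CBF-DCP controller and used a term tangent to the boundary to confine the remaining ones. A related circulation constraint appears in [6]. Changing the CBF of a given safe set does not affect the equilibria [7]. Reis and Aguiar [8] remove stable boundary equilibria by reshaping the CLF, for linear or driftless full-rank systems with quadratic CLFs and CBFs. Mestres et al. [9] count the equilibria of planar safety filters and exhibit stable ones that persist over large classes of designs. Recent work treats linear systems with affine CBFs [10] and tunes filters numerically [11]. The Euler characteristic of the safe set gives necessary conditions on safe vector fields [12], [13]. These works do not give the minimum number of equilibria for underactuated nonlinear systems, or a way to destabilize them for general safe sets.

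The first contribution is an exact description of the attainable equilibria (Theorem 2). Under Assumptions 2 and 3 below, the data determine finitely many *essential* subsets of the boundary. Every DCP controller has an equilibrium in each, and some DCP controller has exactly one in each and no other undesired equilibrium. For underactuated systems, this number is not determined by the topology of the safe set. It can be arbitrarily large when that set is a ball. Without transversality, complete removability is undecidable.

The second contribution needs no compactness, transversality, or controllability (Theorem 3). If the input matrix has rank at least three at the undesired equilibria of a DCP controller, an arbitrarily small tangential term makes all of them unstable. Almost no trajectory then converges to any of them, even if they form a continuum. Both contributions retain the uniqueness, closed form, and Lipschitz continuity of [1, Thm. 1]. We prove these properties without the relative-degree assumption made there (Theorem 1).

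## II. Preliminaries

Consider the system
$$\dot x=f(x)+G(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
with $f,G$ locally Lipschitz and $f(0)=0$. Let $V,h:\mathbb R^n\to\mathbb R$ be $C^1$, with $V$ positive definite and $h(0)>0$. The safe set $\mathcal C=\{h\ge0\}$ lies in an open set $\mathcal D$, and we put $\mathcal D_0=\mathcal D\setminus\{0\}$. Let $\alpha_l$ be of class $\mathcal K$ and $\alpha_h$ of extended class $\mathcal K$. Define
$$a=\mathcal L_GV,\qquad b=\mathcal L_Gh,\qquad F_l=\mathcal L_fV+\alpha_l(V),\qquad F_h=\mathcal L_fh+\alpha_h(h),$$
where $a,b$ are row vectors. The following is a standing assumption.

**Assumption 1.** The functions $\alpha_l,\alpha_h$ are locally Lipschitz, and so are $\nabla V,\nabla h$ on $\mathcal D_0$. On $\mathcal D_0$, $a=0$ implies $F_l<0$, and $b=0$ implies $F_h>0$.

Thus $V$ is a strict CLF and $h$ is a strict CBF. The condition on $V$ is that of [1, Thm. 1]. The condition on $h$, which is standard for QP filters [9], replaces the requirement in [1] that $b$ never vanish. It implies $\nabla h\neq0$ on $\{h=0\}$, so $\partial\mathcal C=\{h=0\}$ is a $C^1$ hypersurface.

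We write $s_+=\max(s,0)$. A *cutoff* is a smooth function with values in $[0,1]$. Supports are closed in $\mathbb R^n$.

## III. Problem Statement

Call $(w_l,w_h)$ *admissible* if both maps $\mathcal D_0\to\mathbb R^m$ are locally Lipschitz, $aw_l<0$ wherever $a\ne0$, and $bw_h>0$ wherever $b\neq0$. The pair $(-a^\top,b^\top)$ is admissible. The DCP of [1] is
$$\begin{aligned}
&\dot x=X(x):=f+G(w_l\bar u_l+w_h\bar u_h),\\
&0\le\bar u_l\ \perp\ -F_l-aw_l\bar u_l\ge0,\\
&0\le\bar u_h\ \perp\ F_h+b(w_l\bar u_l+w_h\bar u_h)\ge0.
\end{aligned}\tag{2}$$
As in [1], it is considered on $\mathcal D_0$. The *undesired equilibria* are the zeros of $X$ in $\mathcal D_0$.

Yi et al. take $w_l=-a^\top$ and $w_h=b^\top+kw_p$, where $bw_p=0$ and $Gw_p\neq0$. For a sufficiently large gain $k$, they confine the undesired equilibria to boundary points with $0<\bar u_h<\nu$, where $\nu>0$ is prescribed [1, Prop. 5]. This leaves their existence, number, and stability undetermined.

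**Problem.** Determine which sets of undesired equilibria are attained by admissible pairs, and find a pair for which they attract almost no initial state.

## IV. Zeros, Oscillations, and Volume Growth

This section collects the tools behind the design. The first is the classical theorem of Hopf on zeros of sections.

**Proposition 1** (see [14, Part III]). *Let $\mathcal M$ be a connected $C^1$ manifold of dimension $k\ge1$ without boundary. Let $E$ be a vector bundle of rank $k$ over $\mathcal M$, with a continuous identification of the orientations of $E(x)$ and $T_x\mathcal M$. A continuous section $\sigma$ with compact zero set has an integer index $d$ with the following properties.*

1. *It is unchanged when $\sigma$ is modified on a compact set. If the zero set is finite, $d$ is the sum of the local degrees.*
2. *If $d=0$, a modification on a compact set removes all zeros.*
3. *If $d\ne0$, take any point and any germ of a section with an isolated zero of degree $d$ there. A modification on a compact set gives $\sigma$ that germ and no other zero.*

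For $k\ge2$, the index is the relative Euler class. It is the only obstruction to removing the zeros, and it lies in the top compactly supported cohomology with orientation coefficients, which is $\mathbb Z$. Part 3 follows by inserting the germ and applying part 2 to the punctured manifold. For $k=1$, the statement is elementary and $|d|\le1$.

The second tool is Gromov's convex integration theorem. A set $\mathcal R\subset\mathbb R^n\times\mathbb R^{m\times n}$ is *ample* if, for every $(x,T)$ and every row vector $p$, each component of $\{v:(x,T+vp)\in\mathcal R\}$ has convex hull $\mathbb R^m$.

**Proposition 2** ([15, §2.4], in the form of [16, Thm. 1.1]). *Let $\mathcal R$ be open and ample, and let $K'\subset K\subset\mathbb R^n$ be compact. Let $\eta_0:\mathbb R^n\to\mathbb R^m$ and $T_0:\mathbb R^n\to\mathbb R^{m\times n}$ be smooth, with $(x,T_0(x))\in\mathcal R$ for all $x$ and $T_0=D\eta_0$ near $K'$. For every $\epsilon>0$ there is a smooth $\eta$ such that $|\eta-\eta_0|\le\epsilon$, $\eta=\eta_0$ near $K'$, and $(x,D\eta(x))\in\mathcal R$ on $K$.*

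We use it to build a small input that stretches some direction strongly at every state.

**Lemma 1.** *Let $\mathcal N\subset\mathbb R^n$ be open, let $B:\mathcal N\to\mathbb R^{n\times m}$ be continuous with rank at least two, and let $M,\delta:\mathcal N\to(0,\infty)$ be continuous. There is a smooth $\eta:\mathcal N\to\mathbb R^m$ with $|\eta|<\delta$ such that, at each $x\in\mathcal N$,*
$$g^\top B\,D\eta\,g>M|g|^2\quad\text{for some }g\in\operatorname{im}B(x).\tag{3}$$

*Proof.* Let $\mathcal R_x$ be the set of matrices $T$ that satisfy (3) in place of $D\eta$. The condition $T\in\mathcal R_x$ is open in $(x,T)$, as is seen by writing $g=B(x)e$ with $e$ fixed. Since $g^\top BB^\top g=|B^\top g|^2$, adding $cB^\top$ with $c\geq 0$ preserves $\mathcal R_x$. Moreover, $T+cB^\top\in\mathcal R_x$ for all large $c$, uniformly for $(x,T)$ in a compact set.

To check ampleness, fix $x,T,p$. The set $H=\{v:T+vp\notin\mathcal R_x\}$ is defined by the linear inequalities
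$$(pg)\,(B^\top g)^\top v\le M|g|^2-g^\top BTg,\qquad g\in\operatorname{im}B.$$
If $p$ vanishes on $\operatorname{im}B$, then $H$ is empty or all of $\mathbb R^m$. Otherwise, choose linearly independent $g_1,g_2\in\operatorname{im}B$ with $pg_1=pg_2=1$. The map $B^\top$ is injective on $\operatorname{im}B$. Hence $H$ lies in a wedge bounded by two hyperplanes with independent normals.

The complement of this wedge is connected and has convex hull $\mathbb R^m$. Since $H$ is closed and convex, every point outside $H$ lies in an open half-space disjoint from $H$. No half-space fits inside the wedge. Thus $\mathbb R^m\setminus H$ is connected and has convex hull $\mathbb R^m$.

Exhaust $\mathcal N$ by compact sets with $K_0=\emptyset$ and $K_j\subset\operatorname{Int}K_{j+1}$, and put $\eta_0=0$. Suppose that $\eta_j$ is smooth, has compact support in $\mathcal N$, satisfies $|\eta_j|<\delta$, and satisfies (3) on $K_j$. It then satisfies (3) on an open set $O\supset K_j$. The relation
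$$\mathcal R=\{(x,T):x\notin K_{j+1}\text{ or }T\in\mathcal R_x\}$$
is open and ample. Choose a continuous $c\ge0$, compactly supported in $\mathcal N\setminus K_j$ and large on $K_{j+1}\setminus O$. Let $T_0$ be $D\eta_j$ plus a sufficiently close mollification of $cB^\top$.

Proposition 2 applies to $\eta_j,T_0,K_j,K_{j+1}$ and gives a map $\eta$. Put $\eta_{j+1}=\eta_j+\chi(\eta-\eta_j)$, where the cutoff $\chi$ has compact support in $\mathcal N$ and equals one near $K_{j+1}$. Taking $\epsilon<\min_{\operatorname{supp}\chi}(\delta-|\eta_j|)$ completes the induction. The sequence is locally eventually constant, and its limit has the required properties. ∎

The last tool is a volume argument of the kind used by Rantzer [17].

**Lemma 2.** *Let $X$ be a locally Lipschitz vector field with $\operatorname{div}X\ge\lambda>0$ almost everywhere on an open set $\mathcal W$ of finite volume. The states whose trajectories stay in $\mathcal W$ on $[0,t]$ have volume at most $e^{-\lambda t}\operatorname{vol}\mathcal W$. The states whose trajectories eventually remain in $\mathcal W$ forever form a null set.*

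*Proof.* Let $K$ be a compact subset of the first set, which is open. Close mollifications of $X$ have divergence at least $\lambda$ near the trajectories from $K$ on $[0,t]$. By Gronwall's inequality, their flows converge uniformly on $K\times[0,t]$ to that of $X$. Liouville's formula for these flows gives $e^{\lambda t}\operatorname{vol}K\le\operatorname{vol}\mathcal W$, which proves the first claim.

In particular, the states that never leave $\mathcal W$ form a null set. The second set is the union of its images under the backward flow at integer times. These maps are locally Lipschitz, so the union is null. ∎

## V. CLF-CBF-DCP Design

### A. Well-Posedness and Tangential Freedom

Let $\Gamma=\{x\in\partial\mathcal C:f(x)\in\operatorname{im}G(x)\}$ be the set of boundary states at which the system can be held at rest.

**Theorem 1.** *For every admissible pair, the complementarity constraints in (2) have a unique solution on $\mathcal D_0$. With $q=F_h+bw_l\bar u_l$, it is*
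$$\bar u_l=\frac{(F_l)_+}{(-F_l)_+-aw_l},\qquad \bar u_h=\frac{(-q)_+}{q_++bw_h}.\tag{4}$$
*It is locally Lipschitz, and trajectories starting in $\mathcal C$ remain there. All undesired equilibria lie in $\mathcal A\cap\Gamma$, where $\mathcal A=\{q<0\}=\{\bar u_h>0\}$ is the active set.*

*Proof.* Consider $0\le t\perp c+st\ge0$, where $s\ge0$ and $s=0$ implies $c>0$. The unique solution is $t=0$ if $c>0$ and $t=-c/s$ otherwise. In both cases $t=(-c)_+/(c_++s)$, and the denominator is positive. By Assumption 1, the two constraints of (2), taken in order, have this form. This proves (4) and Lipschitz continuity.

The second constraint gives $\dot h\ge-\alpha_h(h)$, which implies safety. Complementarity gives
$$\nabla h^\top X=-\alpha_h(h)\ \text{ on }\mathcal A,\qquad \nabla V^\top X\le-\alpha_l(V)<0\ \text{ on }\mathcal D_0\setminus\mathcal A.\tag{5}$$
A zero of $X$ therefore lies in $\mathcal A$ and has $h=0$. It also has $f\in\operatorname{im}G$. ∎

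Where $b\ne0$, in particular on $\mathcal A$, define
$$P=I-\frac{b^\top b}{|b|^2},\qquad B=GP,\qquad E=\operatorname{im}B=\operatorname{im}G\cap\nabla h^\perp.$$
The space $E$ has dimension $\operatorname{rank}G-1$. The next lemma is the null-space idea of [1], with the added term allowed to vanish.

**Lemma 3.** *If $y$ is a locally Lipschitz $\mathbb R^m$-valued map supported in $\mathcal A$, then $(w_l,\,w_h+Py/\bar u_h)$ is admissible. It has the same $\bar u_l,\bar u_h$, and its closed-loop field is $X+By$.*

*Proof.* The added term, extended by zero, is locally Lipschitz. Since $bP=0$, it changes neither $bw_h$ nor (4). ∎

### B. Control Modification to Minimize Undesired Equilibria

**Assumption 2.** The set $\Gamma$ is compact, and $G$ has constant rank $r\ge2$ near $\Gamma$.

On $\Gamma$, both $a$ and $b$ are nonzero. Indeed, since $f\in\operatorname{im}G$, $a=0$ would give $F_l=\alpha_l(V)>0$, and $b=0$ would give $F_h=0$. Hence $E$ is a vector bundle of rank $r-1$ over $\Gamma$. It has the section
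$$\sigma=-Ba^\top,\qquad \nabla V^\top\sigma=-|Pa^\top|^2.\tag{6}$$
The zeros of $\sigma$ are the points where $a=\tau b$ for some $\tau\neq0$. They form two disjoint compact sets: $\Gamma_+$, where $\tau>0$, and $\Gamma_-$, where $\tau<0$. Stability and safety conflict on $\Gamma_+$ and agree on $\Gamma_-$. Define the open subset of $\Gamma$
$$\mathcal U=\{x\in\Gamma\setminus\Gamma_-:\ F_l(x)>0\ \text{ or }\ \mathcal L_fh(x)<0\}.\tag{7}$$
None of these objects depends on $(w_l,w_h)$.

**Lemma 4.** *Let Assumption 2 hold. Every admissible pair satisfies $\Gamma_+\subset\mathcal A\cap\Gamma\subset\mathcal U$. For every compact $K\subset\mathcal U$, an admissible change of $w_l$ near $K$ achieves $K\subset\mathcal A$.*

*Proof.* At $x\in\Gamma$, write $f+Gw_l\bar u_l=Gv$. Then $av<0$ and $q=bv$. Thus $q<0$ on $\Gamma_+$ and $q>0$ on $\Gamma_-$. If $F_l\le0$, then $q=\mathcal L_fh$. This proves both inclusions.

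Where $a\ne0$, we have $\bar u_l=(F_l)_+/(-aw_l)$. A value $w$ of $w_l$ is therefore admissible and makes the point active exactly when
$$aw<0,\qquad\big((F_l)_+b-F_ha\big)w<0.\tag{8}$$
These inequalities are solvable at each $x\in\mathcal U$. On $\Gamma_+$, this was just shown. If $F_l\le0$, then $F_h<0$ and $w=-a^\top$ works. In the remaining case, $F_l>0$ and $a,b$ are independent, so the two rows in (8) are independent.

A solution at $x$ remains a solution nearby, and (8) is convex in $w$. Cover $K$ by finitely many such neighborhoods, with solutions $w_i$. Choose cutoffs $\phi_i$ supported in them, with $\sum\phi_i\le1$ and equality on $K$. Replace $w_l$ by $\sum\phi_iw_i+(1-\sum\phi_i)w_l$. ∎

**Proposition 3.** *Under Assumption 2, a set $\mathcal Z$ is the set of undesired equilibria of an admissible pair if and only if it is the zero set of a locally Lipschitz section $\xi$ of $E$ over $\mathcal U$ that equals $\sigma$ outside a compact subset of $\mathcal U$.*

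*Proof.* For any admissible pair, (5) shows that $X\in E$ on $\mathcal A\cap\Gamma$. With Lemma 4, it also shows that
$$R=\Gamma_+\cup\{x\in\Gamma:\nabla V^\top X\ge0\}$$
is a compact subset of $\mathcal A$.

Given a pair, take a cutoff $\chi$ with compact support in $\mathcal A$ and equal to one near $R$. Put $\xi=\chi X+(1-\chi)\sigma$ on $\mathcal U$. Where $\chi=1$, we have $\xi=X$. Where $\chi<1$, both $X$ and $\sigma$ strictly decrease $V$, so neither $X$ nor $\xi$ vanishes. Hence $\xi$ and $X$ have the same zeros.

Conversely, let $\xi=\sigma$ outside a compact set $K$, enlarged so that $\Gamma_+\subset K\subset\mathcal U$. By Lemma 4, choose a pair with $K\subset\mathcal A$. Take a cutoff $\chi$ with compact support in $\mathcal A$ and equal to one near $K\cup R$.

Since $B$ has constant rank near $\Gamma$, its pseudoinverse $B^\dagger$ is locally Lipschitz there. Thus $B^\dagger(\xi-X)$ is Lipschitz on the compact set $\Gamma\cap\operatorname{supp}\chi$ and extends to a Lipschitz map $y$ on $\mathbb R^n$. Lemma 3, applied to $\chi y$, gives a closed-loop field $X'$ with
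$$X'=(1-\chi)X+\chi\xi\quad\text{on }\Gamma.$$
Where $\chi<1$, we have $\nabla V^\top X'\le(1-\chi)\nabla V^\top X<0$ by (6). Where $\chi=1$, we have $X'=\xi$. All zeros of $\xi$ lie in $K$, and all zeros of $X'$ lie in $\Gamma$, so the zero sets coincide. ∎

A transversality condition makes this criterion explicit.

**Assumption 3.** The maps $f,G$ are $C^1$ near $\Gamma$, and $0$ is a regular value of $(x,u)\mapsto f(x)+G(x)u$ on $\partial\mathcal C\times\mathbb R^m$.

The regular value condition is automatic when $r=n$. For smooth data, Sard's theorem shows that it holds after almost any constant vector is added to $f$ near $\partial\mathcal C$.

Under Assumptions 2 and 3, the section $f\bmod\operatorname{im}G$ over $\partial\mathcal C$ is transverse to zero. Hence $\Gamma$ is a $C^1$ manifold of dimension $r-1$. Along $\Gamma$ there are exact sequences
$$0\to T\Gamma\to T\partial\mathcal C\to\mathbb R^n/\operatorname{im}G\to0,\qquad 0\to E\to T\partial\mathcal C\to\mathbb R^n/\operatorname{im}G\to0.$$
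The first uses the derivative of that section. The second uses the quotient map, which is onto because $b\ne0$. Together they identify the orientations of $T\Gamma$ and $E$.

By Proposition 1, $\sigma$ therefore has an index $d_j$ on each component $\mathcal U_j$ of $\mathcal U$. Call $\mathcal U_j$ *essential* if $d_j\ne0$. Only finitely many components meet the compact set $\Gamma_+$, so the number $N_*$ of essential components is finite. When $\Gamma_+$ is finite, $d_j$ is the sum of the local degrees of $\sigma$ over $\Gamma_+\cap\mathcal U_j$.

**Theorem 2.** *Let Assumptions 1–3 hold. A set $\mathcal Z$ is the set of undesired equilibria of an admissible pair if and only if it is a compact subset of $\mathcal U$ that meets every essential component. In particular, the minimum number of undesired equilibria is $N_*$, and all can be removed if and only if every $d_j$ is zero. The pair realizing $\mathcal Z$ can be chosen to agree with any given admissible pair outside any given neighborhood of $\Gamma$.*

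*Proof.* A section $\xi$ as in Proposition 3 has compact zero set and index $d_j$ on $\mathcal U_j$. It therefore vanishes somewhere in each essential component. This proves necessity.

For sufficiency, choose $x_j\in\mathcal Z\cap\mathcal U_j$ in each essential component. There is a Lipschitz germ of degree $d_j$ at $x_j$: in a chart and a Lipschitz frame of $E$, take the homogeneous extension of a smooth self-map of $S^{r-2}$ of the appropriate degree. Apply Proposition 1 on each component that meets $\Gamma_+$. We obtain a continuous section $\xi_0$ that equals $\sigma$ outside a compact set, has the chosen germs, and vanishes only at the $x_j$.

This section is locally Lipschitz outside a compact set $K\subset\mathcal U$ on which it does not vanish. Approximate it uniformly near $K$ by a smooth $\mathbb R^n$-valued map, project that map onto $E$, and blend the result with $\xi_0$ by a cutoff. A close approximation gives a locally Lipschitz section $\xi$ with the same zeros and germs, still equal to $\sigma$ outside a compact set.

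If $\mathcal Z$ contains further points, multiply $\xi$ by $\min\{1,\operatorname{dist}(x,\mathcal Z)/\delta\}$. For small $\delta>0$, this changes $\xi$ only on a compact subset of $\mathcal U$, and the zero set becomes $\mathcal Z$. Proposition 3 now gives the pair. The cutoffs in its proof and in Lemma 4 can be supported arbitrarily close to $\Gamma$. ∎

### C. Control Modification to Destabilize Undesired Equilibria

We say that the undesired equilibria *repel volume at rate* $\lambda>0$ if they lie in an open set $\mathcal W\subset\mathcal D_0$ of finite volume on which $\operatorname{div}X\ge\lambda$ almost everywhere. By Lemma 2, the initial states that converge to any of them then form a null set. None of them is Lyapunov stable, even relative to $\mathcal C$, since stability would keep a set of positive volume in $\mathcal W$ forever.

**Theorem 3.** *Let Assumption 1 hold. Let $(w_l,w_h)$ be admissible, with $\operatorname{rank}G\ge3$ at each of its undesired equilibria. Let $\mathcal N$ be an open neighborhood of these equilibria, let $\epsilon:\mathcal N\to(0,\infty)$ be continuous, and let $\lambda>0$. There is an admissible pair $(w_l,w_h')$, with the same $\bar u_l,\bar u_h$, such that:*

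1. *$w_h'=w_h$ outside $\mathcal N$, and $|w_h'-w_h|<\epsilon$ on $\mathcal N$;*
2. *its undesired equilibria lie in $\mathcal N$ and repel volume at rate $\lambda$.*

*Proof.* We first create a stretching direction at every equilibrium. We then amplify that direction without moving the equilibria.

*Step 1.* The original set $\mathcal Z$ of undesired equilibria is closed in $\partial\mathcal C$, hence in $\mathbb R^n$. Shrink $\mathcal N$ so that $\mathcal N\subset\mathcal A$ and $\operatorname{rank}G\ge3$ on $\mathcal N$. Then $\operatorname{rank}B\ge2$ there. Take a cutoff $\chi$ supported in $\mathcal N$ and equal to one on an open set $\mathcal N_1\supset\mathcal Z$.

Since $X$ and $B$ are locally Lipschitz, there is a continuous $M>0$ on $\mathcal N$ with
$$\|DX\|+\sup_{|v|\le1}\|D(Bv)\|\le M\quad\text{almost everywhere}.$$
Choose a continuous $\delta>0$ on $\mathcal N$ with
$$\delta\le1,\qquad\delta\le\epsilon\bar u_h/2,\qquad\delta\|B\|\le|X|+\operatorname{dist}(x,\mathbb R^n\setminus\mathcal N_1).$$
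This is possible because all three upper bounds are positive. Let $\eta$ be given by Lemma 1, and put $X_1=X+\chi B\eta$.

The last bound shows that the zero set $\mathcal Z_1$ of $X_1$ lies in $\mathcal N_1$. By Lemma 3 and Theorem 1, $\mathcal Z_1$ is a closed subset of $\partial\mathcal C$, and so has volume zero. Moreover,
$$\|DX_1-B\,D\eta\|\le M\quad\text{almost everywhere on }\mathcal N_1.\tag{9}$$

*Step 2.* If (3) holds at a point with $g=Be$, it holds nearby with the same $e$. Hence there are a locally finite smooth partition of unity $\{\phi_i\}$ on $\mathcal N_1$ and vectors $e_i$ such that $g_i=Be_i$ satisfies (3) wherever $\phi_i>0$. Put
$$Q=\sum_i\phi_ie_ie_i^\top,\qquad S=BQB^\top=\sum_i\phi_ig_ig_i^\top.$$
The matrix $S$ is positive semidefinite and locally Lipschitz. By (9), almost everywhere,
$$\operatorname{tr}(S\,DX_1)\ge\sum_i\phi_i\big(g_i^\top B\,D\eta\,g_i-M|g_i|^2\big).$$
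The right side is continuous and positive, and $\operatorname{div}X_1$ is locally bounded. After multiplying $Q$, and thus $S$, by a large smooth positive function, we have
$$\operatorname{div}X_1+\operatorname{tr}(S\,DX_1)\ge\lambda+1.$$
By the product rule, there is a continuous $L>0$, bounding the derivatives of $S$, such that
$$\operatorname{div}\big((I+S)X_1\big)\ge\lambda+1-L|X_1|\quad\text{almost everywhere on }\mathcal N_1.\tag{10}$$

*Step 3.* The open set
$$\mathcal N_2=\{x\in\mathcal N_1:\ L|X_1|<1,\ \ |QB^\top X_1|<\epsilon\bar u_h/2\}$$
contains $\mathcal Z_1$. Take a cutoff $\beta$ supported in $\mathcal N_2$ and equal to one on an open set $\mathcal W\supset\mathcal Z_1$. Since $\mathcal Z_1$ is null, $\mathcal W$ may be taken to have finite volume.

Apply Lemma 3 to the original pair with $y=\chi\eta+\beta QB^\top X_1$. Since $|y|<\epsilon\bar u_h$ on $\mathcal N$, part 1 holds. The new closed-loop field is
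$$X'=(I+\beta S)X_1.$$
The matrix $I+\beta S$ is positive definite, so the zero set of $X'$ is $\mathcal Z_1$. By (10), $\operatorname{div}X'\ge\lambda$ almost everywhere on $\mathcal W$. ∎

For the controller of [1], one may take $\mathcal N=\{0<\bar u_h<\nu\}$, so the confinement to that set is retained. In many cases the minimum count and instability are achieved by the same controller, including cases of rank two.

**Corollary 1.** *Let Assumptions 1–3 hold, and choose $x_j$ in each essential component. Suppose that each $j$ satisfies one of the following:*

1. *$E(x_j)\ne T_{x_j}\Gamma$;*
2. *$r\ge4$;*
3. *$r=3$ and $|d_j|=1$;*
4. *$n=r=2$ and $d_j=1$.*

*Then, for every $\lambda>0$, some admissible pair has exactly the $N_*$ undesired equilibria $x_j$, and they repel volume at rate $\lambda$.*

*Proof.* Use a local frame $g_i=Be_i$, $1\le i\le r-1$, of $E$ near $x_j$. In case 1, choose $g_1(x_j)\notin T_{x_j}\Gamma$ and a local $C^1$ function $\varphi$ that vanishes on $\Gamma$ and has $\nabla\varphi^\top g_1=1$ at $x_j$.

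Otherwise, choose coordinates $t_1,\dots,t_{r-1}$ on $\Gamma$, centered at $x_j$, with $\partial/\partial t_1=g_1$ at $x_j$. Let $\varphi$ be a local $C^1$ extension of $t_1$. In the proof of Theorem 2, use the germ
$$t_1g_1+\sum_{i\ge2}\zeta_i(t_2,\dots,t_{r-1})g_i,$$
where $\zeta$ is Lipschitz with an isolated zero at the origin. Such germs attain every degree if $r\ge4$, the degrees $\pm1$ if $r=3$, and the degree $1$ if $n=r=2$.

Take the pair constructed in Theorem 2 for $\mathcal Z=\{x_j\}$. Its field equals the chosen germ on $\Gamma$ near $x_j$. By Lemma 3, add $\kappa\beta\varphi g_1$, where $\kappa>0$ and $\beta$ is a cutoff with small support that equals one near $x_j$. On $\Gamma$, this either changes nothing or multiplies the first component by $1+\kappa\beta$. The equilibria are therefore unchanged.

The divergence increases by $\kappa(\nabla\varphi^\top g_1+\varphi\operatorname{div}g_1)\ge\kappa/2$ almost everywhere on a neighborhood of $x_j$ independent of $\kappa$. Take $\kappa$ large. ∎

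*Remark.* Consider a CBF-QP filter with nominal law $u_0$ and positive definite weight $H$, both locally Lipschitz. It has the form (2), with $u_0$ in place of $w_l\bar u_l$ and $w_h=H^{-1}b^\top$. If $f+Gu_0$ has no zero in $\mathcal D_0$, its undesired equilibria lie in $\mathcal A\cap\Gamma$, and the proof of Theorem 3 applies unchanged. With $\Delta=w_h'-w_h$, the result is the QP filter with inverse weight $H^{-1}+(\Delta b+b^\top\Delta^\top)/|b|^2$, which is positive definite for small $\epsilon$. So, with rank at least three, an arbitrarily small change of the weight makes every undesired equilibrium of such a filter unstable.

## VI. Evaluation

We compute $N_*$ in two families and then examine the hypotheses of Theorems 2 and 3.

**Case 1: Full actuation.** Let $\dot x=x+u$, and let $V$ be a positive definite quadratic form, so that $F_l>0$ on $\mathcal D_0$. Let $h$ be smooth with regular value zero, and let the obstacle $\mathcal O=\{h\le0\}$ be compact with connected boundary. Assumption 1 holds once the critical points of $h$ in $\mathcal O$ are excluded from $\mathcal D$. Suppose that $V|_{\partial\mathcal O}$ has finitely many critical points.

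Here $\mathcal U=\partial\mathcal O\setminus\Gamma_-$, and $\sigma$ is the tangential part of $-\nabla V$. For a field without zeros in $\mathcal O$, Morse's formula [18] states that the indices of its tangential part, summed where the field points inward, equal the Euler characteristic $\chi(\mathcal O)$. Hence $\sum_jd_j=\chi(\mathcal O)$.

For $n\ge3$, the set $\mathcal U$ is connected. Thus $N_*=0$ if $\chi(\mathcal O)=0$, as for any solid torus, and $N_*=1$ otherwise. In the three planar scenarios of [1], $\chi(\mathcal O)=1$, so no gain removes every undesired equilibrium. In the first of them, $\Gamma_-=\{(0,2)\}$, so $N_*=1$.

**Case 2: Underactuation in a ball.** Let $x=(y,z)\in\mathbb R^m\times\mathbb R$ with $m\ge2$, and let $J\ge0$ be an integer. Choose a smooth $p$ with $p(z)=-z$ outside $(1/4,3/4)$ and exactly $2J$ zeros inside, all simple. Let the cutoff $\psi$ equal one for $|y|\le1$ and zero for $|y|\ge2$. With $\mathbf e_1$ the first coordinate vector, take
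$$\dot y=u,\qquad\dot z=\psi(y)p(z)-(1-\psi(y))z,$$
$$V=\tfrac12|y-8z\mathbf e_1|^2+\tfrac12z^2,\qquad h=1-|x|^2,\qquad\alpha_l(s)=s,\qquad\alpha_h(s)=\gamma s.$$
Where $a=0$, we have $\dot z=-z$ and $F_l=-z^2/2$. Where $b=0$, we have $F_h=-2zp(z)+\gamma(1-z^2)$. For large $\gamma$, Assumption 1 therefore holds on a neighborhood of $\mathcal C$. Assumptions 2 and 3 hold because $G$ is constant and the zeros of $p$ are simple.

The set $\Gamma$ consists of $2J+1$ spheres of latitude. The equator lies in $\Gamma_-$. Each other sphere contains exactly one point of $\Gamma_+$, namely the nondegenerate minimum of $V$ on that sphere. Thus $N_*=2J$, although the safe set is the unit ball for every $J$.

**Case 3: Rank two does not suffice in Theorem 3.** Let $\dot x=u$ in $\mathbb R^2$, with $V=|x|^2/2$, $\alpha_h(s)=s$, and $h$ smooth. Suppose that an open arc of $\partial\mathcal C$ has its ends in $\Gamma_-$. Suppose also that $V$ has exactly one critical point along the arc, a minimum lying in $\Gamma_+$. The simplest instance is a disc component of $\mathcal C$ not containing the origin, with its farthest point removed from the boundary. A connected instance is a flask-shaped chamber whose re-entrant neck faces away from the origin.

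Fix any admissible pair, and consider the maximal active subarc containing the minimum. At its ends $q=0$, so they are not in $\Gamma_-$, and $X$ is tangent there with $\dot V<0$. Hence $X$ points into the subarc. In coordinates $(\theta,h)$, where $\theta$ runs along the arc, a thin rectangle $[\theta_1,\theta_2]\times[0,\delta]\subset\mathcal A$ is therefore forward invariant. On it,
$$\dot h=-h,\qquad\dot\theta=\omega(\theta)+O(e^{-t}),$$
where $\omega$ is the velocity on the boundary.

If $\theta(t)$ did not converge, it would cross some interval in both directions at arbitrarily late times. This forces $\omega=0$ on that interval. The total motion inside the interval is then finite, a contradiction. So, for every admissible pair, an open set of safe states converges to undesired equilibria.

**Case 4: No transversality.** Proposition 3 holds without Assumption 3, but it can no longer be reduced to a computable test. The reduction below follows the approach of Franek and Krčál to robust zeros [19].

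**Proposition 4.** *No algorithm decides, for semialgebraic data with rational coefficients satisfying Assumptions 1 and 2 with $m=r=4$, whether some admissible pair has no undesired equilibrium.*

*Proof.* Given finite complexes $Y'\subset Y$ and a simplicial map $\phi:Y'\to S^2$, it is undecidable whether $\phi$ extends continuously to $Y$ [20]. Realize $S^2$ as the boundary of a rational convex polytope around $0\in\mathbb R^3$. Let $\Lambda$ be $Y$ with a cone over $Y'$ attached, with apex $o$. Realize $\Lambda$ with rational vertices in the hyperplane $z_1=1$ of some $\mathbb R^N$.

Define $s:\Lambda\to\mathbb R^3$ and $\tau:\Lambda\to\mathbb R$, linear on simplices. Let $s=\phi$ on $Y'$ and $s=0$ at the other vertices. Let $\tau(o)=-1$ and $\tau=1$ at the other vertices. Then $(\tau,s)$ never vanishes.

Use the state $x=(x_0,y,z)\in\mathbb R\times\mathbb R^4\times\mathbb R^N$, and identify $\Lambda$ with $\{1\}\times\{0\}\times\Lambda$. Extend the row $(1+\tau,s^\top)$ to a Lipschitz semialgebraic row $c(x)$ by McShane's formula. With $\mu=\min\{1,2\operatorname{dist}(x,\Lambda)\}$, set
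$$f=-\mu x,\qquad Gu=\big(-(1-\mu)u_1,\ u,\ (cu)\mathbf e_1\big),\qquad V=|x|^2/2,\qquad h=1-x_0.$$
The matrix $G$ has rank four. Take $\alpha_h$ to be the identity. Then $b=0$ implies $\mu=1$ and $F_h=1$.

On $\Lambda$, we have $b=(1,0,0,0)$ and $a=(\tau,s^\top)\neq0$. By compactness, $a\ne0$ on $\{\mu\le\gamma\}$ for some rational $\gamma\in(0,1)$. Taking $\alpha_l(V)=2\gamma V$ gives $F_l=(\gamma-\mu)|x|^2$, so Assumption 1 holds. All these data are computable by quantifier elimination.

A point of $\Gamma\setminus\Lambda$ would have $x\in\operatorname{im}G$, and hence $1=-(1-\mu)y_1$. This is impossible because $\mu<1$ implies $|y|<1/2$. Thus $\Gamma=\Lambda$, $\mathcal U=\Lambda\setminus\{o\}$, and $\sigma=-G(0,s)$.

By Proposition 3 and Lipschitz approximation, all undesired equilibria can be removed exactly when some continuous map $\Lambda\setminus\{o\}\to\mathbb R^3\setminus\{0\}$ agrees with $s$ near $o$. An extension of $\phi$ to $Y$, joined with $s$ on the cone, is such a map. Conversely, the restriction of such a map to $Y'$ is homotopic to $\phi$ along the cone. The homotopy extension property then shows that $\phi$ extends to $Y$. ∎

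## VII. Conclusion

Under compactness, constant rank, and transversality, we characterized the sets of undesired equilibria that the CLF-CBF-DCP controller can have and found their exact minimum number. With input rank at least three, and no such conditions, an arbitrarily small change makes all of them unstable with a null region of attraction. Neither result asserts convergence to the origin. In particular, a small perturbation cannot destroy a strict trapping region, and Theorem 3 may replace a stable equilibrium by a nearby oscillation. Its proof also gives no explicit bound on the Lipschitz constant of the modified controller.
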